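# PARETO OPTIMUM IN NON-CONVEX ECONOMIES: THE MARGINAL RULES COMPATIBLE WITH THE LIMITING NORMAL CONE

Claude

*Autonomous unpublished manuscript*

We determine all formalizations of the marginal rule by closed cones which refine the limiting normal cone, or can be used alongside it, in the second welfare theorem. The numbers of goods and agents are unrestricted, and one agent's set is epi-Lipschitzian. For finite dimensional sets with a tangent cone, a cone of prices can be used if and only if it contains the limiting normal cone to a subset of the tangent cone. A corresponding characterization is proved for arbitrary subsets of normed spaces.

## 1. Introduction

In a convex economy, a Pareto optimum is supported by a price at which every agent optimizes [Arrow (1951), Debreu (1954)]. Without convexity, Guesnerie (1975) asked only that the price belong to a normal cone for each agent. Much of the later work concerns the choice of this cone. Guesnerie used the polar of the cone of interior displacements, and Khan and Vohra (1987) used Clarke's cone. Khan (1999), Mordukhovich (2000) and Ioffe (2009), among others, obtained the theorem for the smaller, non-convex limiting cone and its infinite dimensional versions.

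Bonnisseau and Cornet (1988) treated the choice itself as a variable. In their Theorem 3.1, each agent selects any convex subcone of his adjacent tangent cone, and one price lies in all the polars. They also showed that the known formalizations are not comparable, and that the theorem fails for Bouligand's cone. This raises the question studied here: exactly which cones of prices may be prescribed?

We answer it for every rule which can be used together with the limiting cone. This class contains all refinements of the limiting cone for which the welfare theorem holds. With finitely many goods, it also contains all convex-valued rules for which the theorem holds and which are the usual ones on convex sets. No continuity, invariance or calculus is required of the rule.

In finite dimension, the answer is that three operations suffice. One magnifies the agents' sets along a common sequence of scales, discards part of what is obtained, and takes limiting normals. A rule which demands more fails in an economy with one consumer and finitely many copies of the technologies concerned. If these have tangent cones, the consumer's utility can be taken piecewise linear. It follows that, for such technologies, the cones of Bonnisseau and Cornet are the only convex ones. It also follows that a smallest cone exists exactly when the tangent cone is convex.

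The sufficiency of the three operations rests on known ideas; see the papers above, Treiman (1995), and the tangential extremal principle of Mordukhovich and Phan (2012). Our contribution is their necessity. The closest earlier results are the minimality theorems of Ioffe (1984) and Mordukhovich and Shao (1996). These compare the limiting construction only with rules having an upper semicontinuity property, which Guesnerie's rule and those of Bonnisseau and Cornet lack in general.

The proof begins with Perron's method, in the form given by Ishii (1987). This step is analogous to the characterization of approachable sets by Hou (1971) and Spinat (2002); see also Telgarsky (2011). It yields an obstruction at each scale, but not a counterexample. A similar gap occurs in Blackwell (1956), where a non-convex set may be neither approachable nor excludable. We close it by replicating the firms and running the copies at staggered scales.

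Section 2 states the finite dimensional results. Section 3 treats normed spaces, convex rules and examples. All proofs are in section 4.

## 2. The model and the finite dimensional result

An economy has finitely many goods, $m\ge1$ consumers, $n$ firms and an endowment $\omega$. Each agent trades a specified subset of the goods, and his plans lie in the corresponding coordinate subspace. Firm $j$ has a production set $Y_j$. Consumer $i$ has a consumption set $X_i$ and a set $P_i(x)\subset X_i$ of plans strictly preferred at the consumption allocation $x$. For a price $p$, we write $p_k$ for its restriction to the goods of agent $k$.

A set $D$ is *epi-Lipschitzian* at $z\in\operatorname{cl}D$ if there are $v$ and $\alpha>0$ such that $z'+sv'\in D$ whenever $z'\in D$, $\|z'-z\|<\alpha$, $\|v'-v\|<\alpha$ and $0<s<\alpha$.

**Definition 2.1.** An allocation is feasible if $x_i\in X_i$, $y_j\in Y_j$ and $\sum x_i=\sum y_j+\omega$. A feasible allocation $(x^*,y^*)$ is a *qualified optimum* if, with $P_i^*=P_i(x^*)$:

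(a) no feasible allocation satisfies $x_i\in P_i^*$ for all $i$;

(b) $x_i^*\in\operatorname{cl}P_i^*$ for all $i$;

(c) for some agent who trades all goods, the set $P_i^*$ or $Y_j$ is epi-Lipschitzian at his plan.

These are the hypotheses of Theorem 2.1 of Bonnisseau and Cornet for weak optima.

A *position* is a closed subset of some $\mathbb R^d$ containing $0$. At a qualified optimum, firm $j$ has the position $\operatorname{cl}(Y_j-y_j^*)$ and consumer $i$ has the position $\operatorname{cl}(x_i^*-P_i^*)$, each in the space of his own goods. All our cones contain $0$, and $A^0$ is the negative polar of $A$.

**Definition 2.2.** A *marginal rule* is any collection $\mathcal R$ of pairs $(C,A)$, where $C$ is a position and $A$ is a closed cone of prices of the same dimension. It *supports Pareto optima* if the following holds in every economy. Given a qualified optimum with positions $C_k$, and cones with $(C_k,A_k)\in\mathcal R$ for all $k$, there is $p\neq0$ with $p_k\in A_k$ for all $k$.

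A rule may offer several cones at one position, and none at another.

A vector $p$ is a proximal normal to $C$ at $z$ if $z$ is a Euclidean nearest point of $C$ to $z+sp$ for some $s>0$. The *limiting normal cone* $N(C)$ consists of the limits of proximal normals at points $z\to0$ [Mordukhovich (1976)]. The pairs $(C,N(C))$ form the limiting rule $\mathcal L$.

**Definition 2.3.** A rule $\mathcal R$ is *admissible* if $\mathcal R\cup\mathcal L$ supports Pareto optima.

For sets $S_\nu$, we denote by $\liminf S_\nu$ the set of points whose distance to $S_\nu$ tends to $0$.

**Theorem 2.1.** *A marginal rule $\mathcal R$ is admissible if and only if it satisfies the following condition.*

(S) *For any pairs $(C_1,A_1),\dots,(C_r,A_r)$ in $\mathcal R$, there are positive numbers $\lambda_\nu\to0$ and positions $Z_1,\dots,Z_r$ such that*
$$Z_j\subset\liminf_\nu\lambda_\nu^{-1}C_j\quad\text{and}\quad N(Z_j)\subset A_j\qquad(j=1,\dots,r).$$

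For the usual technologies the sequence plays no role. Let $d_C$ be the distance to $C$. The adjacent cone $t_C$ consists of the vectors $v$ such that $d_C(\lambda v)/\lambda\to0$ as $\lambda\downarrow0$. Bouligand's cone is defined in the same way with a lower limit. We call $C$ *derivable*, or say that it has a tangent cone, when the two coincide. Semi-algebraic positions and finite unions of closed convex sets are derivable.

A closed cone $A$ is *valid* at a derivable position $C$ if $N(Z)\subset A$ for some position $Z\subset t_C$.

**Theorem 2.2.** (a) *The rule consisting of all derivable positions, with all their valid cones, is admissible.*

(b) *Suppose that $C$ is derivable and the closed cone $A$ is not valid at $C$. Then there is an economy with one consumer, whose utility is continuous with finitely many affine pieces, and finitely many firms, each with production set $C$ in its own goods, having a qualified optimum at which every firm has position $C$. No non-zero price satisfies the limiting rule for the consumer and has $p_j\in A$ for every firm.*

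For refinements of the limiting rule, admissibility is simply the second welfare theorem.

**Corollary 2.1.** (a) *Suppose that $\mathcal R$ offers a subcone of $N(C)$ at every position $C$. Then $\mathcal R$ supports Pareto optima if and only if it satisfies* (S).

(b) *Suppose that all positions of $\mathcal R$ are derivable, and that $\mathcal R$ offers a subcone of $N(C)$ whenever $C$ is a finite union of polyhedra. Then $\mathcal R$ supports Pareto optima if and only if all its cones are valid.*

## 3. A further result and the link with Bonnisseau and Cornet's

We now replace each good by a *market*, which is an arbitrary real normed space. An economy has finitely many markets, and products of markets carry the sum of the norms. Positions are closed subsets of normed spaces containing $0$, prices are continuous linear functionals, and cones of prices are weak\* closed. We write $B^*$ for the dual unit ball. Section 2 is the case where every market is $\mathbb R$.

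Let $\varphi$ be a function on a finite dimensional space, finite at $x$. Its Fréchet subdifferential $\partial^-\varphi(x)$ consists of the $q$ such that $\varphi(x+\xi)\ge\varphi(x)+q\cdot\xi+o(\|\xi\|)$. We put $\partial^+\varphi=-\partial^-(-\varphi)$. For Lipschitz $\varphi$, the set $\partial\varphi(x)$ consists of the limits of elements of $\partial^-\varphi(x')$ as $x'\to x$.

Let $C$ be a position and $E$ a finite dimensional subspace of its space. Let $D_E(C)$ be the set of limits of sequences
$$q_\nu\in\partial^-\big(d_C(x_\nu+\cdot)|_E\big)(0),$$
where $x_\nu\to0$ in the whole space. Put
$$D(C)=\{p\in B^*: p|_E\in D_E(C)\text{ for all }E\}.$$
We define $N(C)$ as the weak\* closed cone generated by $D(C)$. This is the construction of Ioffe (1989). The three definitions of section 2 now apply unchanged.

**Proposition 3.1.** *In* (a)–(c), *spaces are finite dimensional and functions are Lipschitz.*

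(a) *If $\varphi_\nu\to\varphi$ uniformly near $x$, every element of $\partial^-\varphi(x)$ is, along a subsequence, a limit of elements of $\partial^-\varphi_\nu(x_\nu)$ with $x_\nu\to x$.*

(b) *If $\varphi_1+\varphi_2$ has a local minimum at $x$, then $0\in\partial\varphi_1(x)+\partial\varphi_2(x)$. For a sum of functions of separate variables, $\partial$ is the product of their subdifferentials. For a subspace $E$, $\partial(\varphi|_E)(0)\subset\partial\varphi(0)|_E$.*

(c) *One has $D(C)=\partial d_C(0)$, and the two definitions of $N(C)$ agree. If $u(0)=0$ and $C=\{(x,s):s\le u(-x)\}$, then $N(C)$ is generated by the vectors $(q,1)$ with $q\in-\partial(-u)(0)$.*

(d) *In any normed space, $D(C)|_E=D_E(C)$.*

Parts (a)–(c) are standard [Rockafellar and Wets (1998, chs. 8–10), Mordukhovich (2006, ch. 1)]. A short proof of (d) is given in section 4.

**Theorem 3.1.** *For a marginal rule $\mathcal R$ in normed spaces, the following are equivalent.*

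(a) *$\mathcal R$ is admissible.*

(b) *Take finitely many pairs $(C_j,A_j)\in\mathcal R$, repetitions allowed, and finite dimensional subspaces $E_j$ of their spaces. Put $K_j=(A_j\cap B^*)|_{E_j}$. Then there are positive numbers $\lambda_\nu\to0$ and Lipschitz functions $h_j$, defined near $0$ in $E_j$, such that*
$$h_j(0)=0,\qquad h_j(x)\ge\limsup_\nu\frac{d_{C_j}(\lambda_\nu x)}{\lambda_\nu},\qquad\partial h_j(0)\subset K_j.$$

(c) *Condition* (b) *holds with $\partial^-h_j(x)\subset K_j$ for all $x$ near $0$.*

The pairs used by Bonnisseau and Cornet are $(C,T^0)$, where $T$ is a convex subcone of $t_C$. They satisfy (b) for every sequence, with $h=d_T$. In finite dimension we have the following converse.

**Corollary 3.1.** *In the model of section 2, let $\mathcal R$ have convex cones only, and let it contain $(C,N(C))$ for every convex position. Then $\mathcal R$ supports Pareto optima if and only if any finitely many of its pairs admit a common sequence $\lambda_\nu\to0$ with $A_j^0\subset\liminf\lambda_\nu^{-1}C_j$. In that case $\mathcal R$ is admissible. For derivable positions, the condition reads $A^0\subset t_C$.*

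**Corollary 3.2.** *Let $C\subset\mathbb R^d$ be derivable. Every valid cone contains a minimal valid cone. The intersection of all valid cones is $t_C^0$. There is a smallest valid cone if and only if $t_C$ is convex.*

**Remark 3.1.** Theorem 2.2 can be used to list the sharpest rules. Consider an idle firm with mutually exclusive activities $v_1,\dots,v_r\in\mathbb R^2$, no two collinear, so that $C=\bigcup\mathbb R_+v_i$.

Let $Z\subset C$ be a position. If, on some ray, $Z$ has gaps accumulating at $0$, the normals at their endpoints give $N(Z)=\mathbb R^2$. Otherwise $Z$ coincides near $0$ with $\{0\}$ or with a union of rays indexed by a set $I$, and
$$N(Z)=\{p:p\cdot v_i\le0\text{ for all }i\in I\}\cup\bigcup_{i\in I}v_i^\perp .$$
The minimal cones in this list come from one activity, from two activities, or from three which positively span the plane.

Thus, for $r=2$, the limiting cone cannot be improved. If $r\ge4$ and the activities positively span the plane, the limiting cone consists of $r$ lines and every convex valid cone contains a half-plane. Yet three of the lines already form a valid cone.

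**Remark 3.2.** Replication is essential in Theorem 2.2(b). Let $C$ be the union of the two positive half-axes, and let $A=\mathbb R^2_-\cup\{q:q_1=0\}$. By Remark 3.1, $A$ is not valid. It nevertheless always works for one firm facing a consumer with utility $u(x)+x_0$, where $u$ is Lipschitz and $u\le u(0)=0$ on $C$.

Indeed, suppose that no $q\in-\partial(-u)(0)$ has $q_1=0$. By Proposition 3.1(b), the functions $u(\cdot,x_2)$ have no local maximum at points near the origin. Hence $u(\rho,0)<0$ for small $\rho>0$. For small $x_2\ge0$, the function $u(\cdot,x_2)$ is then non-positive at both ends of $[0,\rho]$, and so throughout. Thus $0$ is a local maximum of $u$ on $\mathbb R^2_+$. Applying Proposition 3.1(b) to $-u$ plus a large multiple of $d_{\mathbb R^2_+}$, we find that $-\partial(-u)(0)$ meets $\mathbb R^2_-$.

**Remark 3.3.** The sequence in (S) must be common to the agents. Bouligand's cone lets each agent use his own scales, which explains the failure in Remark 3.4 of Bonnisseau and Cornet.

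**Remark 3.4.** The necessity statements use economies with arbitrarily many goods. We do not classify the rules which work for one fixed number of goods, nor non-convex rules which are incompatible with the limiting cone.

## 4. Proofs

Theorem 3.1 is proved first. Its necessity part rests on two lemmas, for which we fix the following data.

For $j=1,\dots,r$, let $E_j$ be a Euclidean space with norm $|\cdot|$. Let $f_j\ge0$ be a $1$-Lipschitz function on $E_j$ with $f_j(0)=0$, and let $K_j$ be a compact subset of the unit ball containing $0$. Let $\varepsilon\in(0,1]$.

For $\lambda>0$, let $\mathcal H_j(\lambda)$ be the set of $2$-Lipschitz functions $h\ge f_j$ on the ball $\{|x|\le\lambda\}$ such that
$$\operatorname{dist}(q,K_j)\le\varepsilon\quad\text{whenever }|x|<\lambda\text{ and }q\in\partial^-h(x).$$
When we compute $\partial^+$, functions are extended by $-\infty$ outside their domains.

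**Lemma 4.1.** *The set $\mathcal H_j(\lambda)$ has a least element $h_{j,\lambda}$, and $h_{j,\lambda}\le\lambda$. If $|x|\le\lambda$, $h_{j,\lambda}(x)>f_j(x)$ and $q\in\partial^+h_{j,\lambda}(x)$, then $\operatorname{dist}(q,K_j)\ge\varepsilon$.*

*Proof.* The constant $\lambda$ belongs to $\mathcal H_j(\lambda)$. The class is stable under finite minima, because a Fréchet subgradient of a minimum is one of each function attaining it. It is stable under uniform limits by Proposition 3.1(a). Since it is equi-Lipschitz, its infimum $h$ is a uniform limit of finite minima, and so belongs to it.

Suppose that $x$ and $q$ are as stated, but $\eta=\varepsilon-\operatorname{dist}(q,K_j)>0$. Put
$$\varphi(z)=h(x)+q\cdot(z-x)+\eta|z-x|.$$
This function is $2$-Lipschitz, and its subgradients are within $\varepsilon$ of $K_j$. There are $\rho,\beta>0$ such that, at the points $z$ of the ball with $|z-x|\le\rho$,
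$$\varphi(z)\ge h(z)+\tfrac12\eta|z-x|\quad\text{and}\quad h(z)\ge f_j(z)+\beta.$$
Take $0<\sigma<\min\{\beta,\eta\rho/2\}$, and replace $h$ by $\min\{h,\varphi-\sigma\}$ at these points. Nothing changes near $\{|z-x|=\rho\}$, so the new function belongs to $\mathcal H_j(\lambda)$. It is smaller than $h$ at $x$, a contradiction. ∎

For an integer $M$, let $V=(E_1\times\dots\times E_r)^M$. Its points are written $X=(x_{aj})$, with the index $a$ taken modulo $M$. Put
$$|X|_\infty=\max_{a,j}|x_{aj}|,\qquad F(X)=\sum_{a,j}f_j(x_{aj}).$$

**Lemma 4.2.** *Suppose that, for every $\lambda\in(0,\varepsilon]$, some $j$ satisfies $h_{j,\lambda}(0)>\varepsilon\lambda$. Then there are $M$ and an upper semicontinuous function $G:V\to\mathbb R\cup\{-\infty\}$, with compact domain, such that:*

(a) *$G(0)=0$ and $G(X)\le F(X)-|X|_\infty$;*

(b) *if $X$ is near $0$ and $q\in\partial^+G(X)$, then $\operatorname{dist}(q_{aj},K_j)\ge\varepsilon$ for some $(a,j)$.*

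*Proof.* Let $\theta=1-\varepsilon/8$, and choose $M$ with $\theta^M\le\varepsilon/6$. For $k\ge0$, put $\lambda_k=\varepsilon\theta^k$ and choose $j(k)$ with $h_{j(k),\lambda_k}(0)>\varepsilon\lambda_k$. The sets
$$W_k=\{X:|x_{aj}|\le\lambda_a\text{ for }k\le a\le k+M-1\text{ and all }j\}$$
are decreasing compact neighborhoods of $0$, and $|X|_\infty\le\lambda_k$ on $W_k$. On $W_k$, define
$$b_k(X)=(h_{j(k),\lambda_k}-f_{j(k)})(x_{k,j(k)}),\qquad G_k=F+b_k-2\lambda_k.$$
Since $0\le b_k\le\lambda_k$,
$$F-2\lambda_k\le G_k\le F-\lambda_k\quad\text{on }W_k.\tag{1}$$

Fix $q$ with $\operatorname{dist}(q_{aj},K_j)<\varepsilon$ for all $(a,j)$. We claim that, for $k\ge1$ and $X\in W_k$,
$$q\in\partial^+G_k(X)\quad\Longrightarrow\quad G_{k-1}(X)\ge G_k(X)+\tfrac14\varepsilon\lambda_{k-1}.\tag{2}$$
As a function of $x_{k,j(k)}$ alone, $G_k$ equals $h_{j(k),\lambda_k}$ plus a constant, on the whole ball of radius $\lambda_k$. Lemma 4.1 therefore gives $b_k(X)=0$.

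The copy with index $k-1$ is also the copy with index $k+M-1$. Its components thus have norm at most $\theta^M\lambda_{k-1}\le\varepsilon\lambda_{k-1}/6$. As $b_{k-1}$ is $3$-Lipschitz in its one variable, $b_{k-1}(X)\ge\varepsilon\lambda_{k-1}/2$. Hence
$$G_{k-1}(X)-G_k(X)\ge\tfrac12\varepsilon\lambda_{k-1}-2(1-\theta)\lambda_{k-1}=\tfrac14\varepsilon\lambda_{k-1},$$
which proves (2).

Put $G(0)=0$, put $G=-\infty$ outside $W_0$, and elsewhere put
$$G(X)=\max\{G_k(X):X\in W_k\}.$$
Away from $0$, only finitely many indices occur locally. Together with (1), this gives upper semicontinuity, property (a), and $G_k\le G$ for all $k$. To prove (b), we show that our $q$ is not in $\partial^+G(X)$ for $X$ in a neighborhood of $0$ independent of $q$.

Choose $l$ with $2\lambda_l<\lambda_0$, and let $0\ne X\in W_l$. By (1), $G(X)=G_k(X)$ for some $k\ge1$. If $q\in\partial^+G(X)$, then $q\in\partial^+G_k(X)$, and (2) gives $G_{k-1}(X)>G(X)$. This is impossible.

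It remains to treat $X=0$. Let $\mu_k$ be the maximum of $G_k(X)-q\cdot X$ on $W_k$, attained at $X_k$. Then $q\in\partial^+G_k(X_k)$, so (2) gives $\mu_{k-1}\ge\mu_k+\varepsilon\lambda_{k-1}/4$. By (1), $\mu_k\to0$. Therefore $\mu_k\ge\varepsilon\lambda_k/4$ for every $k$. In particular $X_k\ne0$, and
$$G(X_k)-q\cdot X_k\ge\tfrac14\varepsilon|X_k|_\infty .$$
Since $X_k\to0$, we conclude that $q\notin\partial^+G(0)$. ∎

*Proof of Proposition 3.1, part (d).* Let $E\subset E'$. Fréchet subgradients restrict to Fréchet subgradients, so $D_{E'}(C)|_E\subset D_E(C)$. The last assertion of Proposition 3.1(b), and the boundedness of the subgradients, give the opposite inclusion.

Fix $q\in D_E(C)$. By the Hahn–Banach theorem, the weak\* compact sets
$$\{p\in B^*:p|_E=q,\ p|_{E'}\in D_{E'}(C)\}$$
are non-empty. They decrease as $E'$ increases. A common point belongs to $D(C)$ and extends $q$. ∎

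*Proof of Theorem 3.1.* Since $K_j$ is compact, (c) implies (b).

**(b) implies (a).** Consider a qualified optimum, with pairs $(C_k,A_k)\in\mathcal R\cup\mathcal L$. Let $S_k$ be $Y_j-y_j^*$ or $x_i^*-P_i^*$, so that $C_k=\operatorname{cl}S_k$. Optimality means that $0\notin\sum S_k$.

Say that $S_1$ is the epi-Lipschitzian set. There are $e$ and $\alpha>0$ such that $z-O\subset S_1$ for all $z\in S_1$ near $0$, where
$$O=\{s(e+\xi):0<s<2\alpha,\ \|\xi\|<2\alpha\}.$$
Hence $\sum z_k\notin O$ for small $z_k\in S_k$. As $O$ is open, this also holds for small $z_k\in C_k$. In particular $0\notin O$, so $\|e\|\ge2\alpha$. It follows that the open convex set $\Gamma=\{s(e+\xi):s>0,\ \|\xi\|<\alpha\}$ does not contain $0$, and that its small elements belong to $O$.

Put
$$\Delta=\{p\in B^*:p\cdot e=\alpha\},\qquad\psi(z)=\min_{p\in\Delta}p\cdot z.$$
If $z\notin\Gamma$, separation gives $p\neq0$ with $p\cdot z\le0$ and $p\cdot e\ge\alpha\|p\|$. Thus $\Delta\ne\emptyset$ and $\psi(z)\le0$. Consequently $\psi(\sum z_k)\le0$ for small $z_k\in C_k$. Since $\psi$ is $1$-Lipschitz, for all small $x_k$ in the agents' spaces,
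$$\psi\Big(\sum x_k\Big)\le\sum d_{C_k}(x_k).\tag{3}$$

Choose finite dimensional subspaces $E_k$. Condition (b) gives a sequence $\lambda_\nu$ and functions $h_k$ for the agents who use $\mathcal R$. For the others, pass to a subsequence along which $d_{C_k}(\lambda_\nu\,\cdot)/\lambda_\nu$ converges locally uniformly on $E_k$, and call the limit $h_k$. Proposition 3.1(a) and (d) give $\partial h_k(0)\subset D_{E_k}(C_k)\subset K_k$ for these agents too.

By (3) and the homogeneity of $\psi$, the function $\sum h_k(x_k)-\psi(\sum x_k)$ has a local minimum at $0$ in $\prod E_k$. Its second term is convex, with subdifferential $\{(-p|_{E_k})_k:p\in\Delta\}$ at $0$. By Proposition 3.1(b), some $p\in\Delta$ satisfies
$$p|_{E_k}\in(A_k\cap B^*)|_{E_k}\quad\text{for all }k.$$
The sets of such prices are weak\* compact and decrease as the $E_k$ increase. Let $p$ be a common point. Then $p\ne0$, and $p_k\in A_k$ because $A_k$ is weak\* closed.

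**(a) implies (c).** Suppose that (c) fails for the pairs $(C_j,A_j)$ and subspaces $E_j$. Give $E_j$ a Euclidean norm which dominates its own norm. The lemmas apply to $f_j=d_{C_j}|_{E_j}$ and $K_j$.

Suppose that, for each $\varepsilon=1/\nu$, there were $\lambda_\nu\le\varepsilon$ with $h_{j,\lambda_\nu}(0)\le\varepsilon\lambda_\nu$ for all $j$. Along a subsequence, the functions $h_{j,\lambda_\nu}(\lambda_\nu\,\cdot)/\lambda_\nu$ would converge uniformly on the unit balls. By Proposition 3.1(a), their limits would satisfy (c). So the hypothesis of Lemma 4.2 holds for some $\varepsilon$. Let $M$ and $G$ be given by that lemma.

We construct an economy. For each $(a,j)$, there is a firm with production set $C_j$, trading in its own copy of the space of $C_j$. Let $L$ be the product of these spaces. It contains $V$, and $F(X)=\sum d_{C_j}(x_{aj})$ is $1$-Lipschitz on $L$. Define the $1$-Lipschitz function
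$$u(X)=\max_{X'\in V}\{G(X')-\|X-X'\|\}.$$
If $X'$ attains the maximum, Lemma 4.2(a) gives
$$-\|X\|\le u(X)\le F(X)-|X'|_\infty\le\|X\|-|X'|_\infty.$$
Thus $u(0)=0$, $u\le F$, and $X'\to0$ as $X\to0$. Moreover,
$$G(X'+\xi)-G(X')\le u(X+\xi)-u(X)\quad\text{for }\xi\in V.$$
Let $Q$ be the compact set of functionals $q$ on $V$ such that $|q\cdot\xi|\le\|\xi\|$ for all $\xi$, and $\operatorname{dist}(q_{aj},K_j)\ge\varepsilon$ for some $(a,j)$. Lemma 4.2(b) yields
$$\partial^+\big(u(X+\cdot)|_V\big)(0)\subset Q\quad\text{for all }X\in L\text{ near }0.\tag{4}$$

Add one good, which no firm trades, and one consumer with utility $u(X)+x_0$ on $L\times\mathbb R$. Let $\omega=0$. At a feasible allocation, $x_0=0$ and $u(X)\le F(X)=0$. Since $u$ is Lipschitz, the zero allocation is a qualified optimum. The consumer's position, and the distance to it, are
$$C_0=\{(X,s):s\le u(-X)\},\qquad d_{C_0}(X,s)=\max\{0,s-u(-X)\}.$$

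Let $V'\supset V$ be finite dimensional. Let $(\pi,\tau)$ be a Fréchet subgradient of $d_{C_0}$ along $V'\times\mathbb R$, at a point $(X,s)$ near $0$. Monotonicity in $s$ gives $\tau\ge0$. The distance is unchanged by the displacement $(\xi,\,u(-X-\xi)-u(-X))$, so
$$\pi\cdot\xi+\tau\,[u(-X-\xi)-u(-X)]\le o(\|\xi\|)\quad\text{for }\xi\in V'.$$
With (4), this gives
$$|\pi\cdot\xi|\le\tau\|\xi\|\ \text{ for all }\xi,\qquad\text{and}\qquad\tau=0\ \text{ or }\ \tau^{-1}\pi|_V\in Q.\tag{5}$$
These conditions are preserved by positive multiples and pointwise limits. As $V'$ is arbitrary, they hold on $L$ for every $(\pi,\tau)\in N(C_0)$.

A non-zero supporting price would therefore have $\tau>0$ and $\pi_{aj}/\tau\in A_j\cap B^*$ for all $(a,j)$. Every component of $\tau^{-1}\pi|_V$ would lie in the corresponding $K_j$, contrary to (5). Hence $\mathcal R$ is not admissible. ∎

*Proof of Theorem 2.1.* Assume (S). Then $\limsup d_{C_j}(\lambda_\nu x)/\lambda_\nu\le d_{Z_j}(x)$ and $\partial d_{Z_j}(0)\subset A_j\cap B^*$. By Proposition 3.1(b), the restrictions of the $d_{Z_j}$ satisfy condition (b) of Theorem 3.1. So $\mathcal R$ is admissible.

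Conversely, let $\mathcal R$ be admissible. For positions in spaces $\mathbb R^d$, the economy just constructed belongs to the model of section 2. Condition (c) therefore holds, and we apply it with $E_j$ the whole space.

Drop the index $j$. Let $B$ be a small closed Euclidean ball about $0$, on which $\partial^-h\subset A$, and put $Z=\{x\in B:h(x)=0\}$. Then $h\ge0$ and $0\in Z\subset\liminf\lambda_\nu^{-1}C$.

Let $p$ be a proximal normal to $Z$ at $z\in\operatorname{int}B$. For small $s>0$, the point $z$ is the unique nearest point of $Z$ to $y=z+sp$. Let $x_\nu$ minimize $\frac12|x-y|^2+\nu h(x)$ on $B$. Every cluster point belongs to $Z$ and is no farther from $y$ than $z$ is, so $x_\nu\to z$. For large $\nu$,
$$(y-x_\nu)/\nu\in\partial^-h(x_\nu)\subset A.$$
Since $A$ is a closed cone, $p\in A$. Hence $N(Z)\subset A$. ∎

Theorem 2.2 requires an approximation lemma. We write $[z]$ for the maximum norm on $\mathbb R^d$.

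**Lemma 4.3.** *Let $g$ be positively homogeneous and Lipschitz on $\mathbb R^d$, with $\partial^+g(z)\subset Q$ for all $z$. For every $\delta>0$, there is a continuous, positively homogeneous function $w\le g-\delta[\,\cdot\,]$, with finitely many linear pieces, whose Fréchet supergradients are all within Euclidean distance $4\delta$ of $Q$.*

*Proof.* Let $\Lambda$ be a Euclidean Lipschitz constant of $g$. Choose $\kappa>0$ with $\kappa\Lambda^2\le\delta/2$, and $\rho\in(0,\frac12]$ with $d\rho\le\kappa\delta$. Put $g_0=g$ and
$$g_\lambda(z)=\max_y\Big\{g(y)-\frac{|z-y|^2}{2\kappa\lambda}\Big\}=\lambda g_1(z/\lambda).$$
These functions are $\Lambda$-Lipschitz. The semigroup property of this regularization gives $|g_\lambda-g_\mu|\le\kappa\Lambda^2|\lambda-\mu|/2\le\delta|\lambda-\mu|/4$. Hence $\hat g(z)=g_{[z]}(z)$ satisfies $0\le\hat g-g\le\delta[\,\cdot\,]/4$.

For $[x]=1$, let $y$ attain the maximum defining $g_1(x)$. Then $p_x=(y-x)/\kappa\in\partial^+g(y)\subset Q$, and
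$$g_1(z)\ge g_1(x)+p_x\cdot(z-x)-|z-x|^2/(2\kappa).$$
On the polyhedral cone $\{(z,\lambda):[z-\lambda x]\le\rho\lambda\}$, define
$$\varphi_x(z,\lambda)=\lambda g_1(x)+p_x\cdot(z-\lambda x)-\delta[z-\lambda x].$$
By the choice of $\rho$, and since $|\lambda-[z]|\le[z-\lambda x]$,
$$\varphi_x(z,\lambda)\le g_\lambda(z)-\tfrac12\delta[z-\lambda x]\le\hat g(z)-\tfrac14\delta[z-\lambda x].\tag{6}$$

Let $w_0(z)$ be the maximum of $\varphi_x(z,\lambda)$ over all allowed $\lambda$ and all $x$ in a finite net of $\{[x]=1\}$. For a fine enough net, the choice $\lambda=[z]$ gives $w_0(z)>\hat g(z)-\delta\rho[z]/8$ for all $z\ne0$. By (6), the constraint $[z-\lambda x]\le\rho\lambda$ is then slack at every maximizer. So $w_0$ is touched from below at $z$ by some $\varphi_x(\cdot,\lambda)$, on a whole neighborhood of $z$.

We also have $|w_0-g|\le\delta[\,\cdot\,]$, and the hypograph of $w_0$ is a finite union of projections of polyhedral cones. Thus $w_0$ is continuous and positively homogeneous, with finitely many linear pieces.

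Put $w=w_0-2\delta[\,\cdot\,]$. At $z\ne0$, it is touched from below by the linear function $p_x$ plus a $3\delta$-Lipschitz function. Its supergradients there are within $3\delta$ of $Q$.

If $q\in\partial^+w(0)$, homogeneity gives $g(z)\le q\cdot z+3\delta|z|$ for all $z$. The function $g(z)-q\cdot z-4\delta\sqrt{1+|z|^2}$ then attains its maximum. At that point, $g$ has a supergradient within $4\delta$ of $q$. ∎

*Proof of Theorem 2.2.* If $C$ is derivable, then $\liminf\lambda_\nu^{-1}C=t_C$ for every sequence $\lambda_\nu\to0$. Part (a) follows from Theorem 2.1.

For (b), the single pair $(t_C,A)$ violates (S). By the proof of Theorem 2.1, it violates condition (c) of Theorem 3.1 with $E$ the whole space. The proof of Theorem 3.1 provides $M$ and a Lipschitz function
$$u\le F,\qquad u(0)=0,\qquad F(X)=\sum_{a=1}^Md_{t_C}(x_a),$$
whose supergradients near $0$ lie in a compact set $Q$ disjoint from $A^M$.

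Let $u_0$ be a locally uniform limit of $u(\lambda\,\cdot)/\lambda$ along a sequence $\lambda\to0$, and put $g(X)=\sup_{\lambda>0}u_0(\lambda X)/\lambda$. Then $g$ is Lipschitz and positively homogeneous, and $g\le F$. The inclusion $\partial^+\subset Q$ is preserved by these rescalings, by finite maxima and by locally uniform limits. It therefore holds for $g$ everywhere.

Apply Lemma 4.3 with $4\delta<\operatorname{dist}(Q,A^M)$. Since $t_C$ is Bouligand's cone, $F(X)=o([X])$ as $X\to0$ in $C^M$. Hence $w\le0$ on $C^M\cap\{[X]\le\rho\}$ for some $\rho>0$.

In the economy constructed above, give each firm the production set $C$, and give the consumer the utility
$$\min\{w(X),\rho-[X]\}+x_0.$$
The zero allocation is a qualified optimum. By Proposition 3.1(c), the consumer's non-zero limiting normals are positive multiples of vectors $(q,1)$ with $q\notin A^M$. This proves (b). ∎

*Proof of Corollary 2.1.* Under the hypothesis of (a), an agent using $\mathcal L$ can be given a smaller cone from $\mathcal R$. So $\mathcal R$ supports Pareto optima if and only if it is admissible, and Theorem 2.1 applies. Part (b) follows in the same way from Theorem 2.2, because the consumer's position there is a finite union of polyhedra. ∎

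*Proof of Corollary 3.1.* If the condition holds, (S) is satisfied with $Z_j=A_j^0$, and $\mathcal R$ is admissible.

Conversely, suppose that $\mathcal R$ supports Pareto optima. Choose a dense sequence $(v_{aj})_{a\ge1}$ in each $A_j^0$. Fix $\nu$, and put $v=(v_{aj})_{a\le\nu,\,j\le r}$ and $Y=(\prod_jC_j)^\nu$.

Suppose that $v$ is not in Bouligand's cone of $Y$. For some $\delta>0$, the open convex set
$$P=\{s(v+\xi):0<s<\delta,\ |\xi|<\delta\}$$
is disjoint from $Y$. Take one firm for each factor of $Y$, one consumer whose preferred set at $0$ is $P$, and $\omega=0$. The zero allocation is a qualified optimum. A non-zero price normal to the consumer's position has $p\cdot v>0$, whereas the firms' cones give $p\cdot v\le0$. This is a contradiction.

There is therefore $\lambda_\nu\in(0,1/\nu)$ with $d_{C_j}(\lambda_\nu v_{aj})<\lambda_\nu/\nu$ for all $a\le\nu$ and all $j$. Since lower limits are closed, this sequence has the required property. ∎

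*Proof of Corollary 3.2.* By Theorem 2.2, $A$ is valid if and only if $\{(C,A)\}$ is admissible. Consider a chain of valid cones. At any fixed qualified optimum, the corresponding sets of unit supporting prices are non-empty, compact and nested. So the intersection of the chain is valid, and Zorn's lemma gives the first assertion.

Every position $Z\subset t_C$ satisfies $t_C^0\subset N(Z)$. Taking for $Z$ the rays of $t_C$ shows that the intersection of the valid cones is $t_C^0$. If $t_C$ is convex, this cone is valid. Conversely, suppose it is valid. Apply Corollary 3.1 to $(C,t_C^0)$ together with the usual rule on convex positions. We obtain $t_C^{00}\subset t_C$, so $t_C$ is convex. ∎

## References

Arrow, K.J., 1951, An extension of the basic theorems of classical welfare economics, Proceedings of the Second Berkeley Symposium, 507–532.

Blackwell, D., 1956, An analog of the minimax theorem for vector payoffs, Pacific Journal of Mathematics 6, 1–8.

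Bonnisseau, J.M. and B. Cornet, 1988, Valuation equilibrium and Pareto optimum in non-convex economies, Journal of Mathematical Economics 17, 293–308.

Debreu, G., 1954, Valuation equilibrium and Pareto optimum, Proceedings of the National Academy of Sciences 40, 588–592.

Guesnerie, R., 1975, Pareto optimality in non-convex economies, Econometrica 43, 1–29.

Hou, T.F., 1971, Approachability in a two-person game, Annals of Mathematical Statistics 42, 735–744.

Ioffe, A.D., 1984, Approximate subdifferentials and applications I, Transactions of the American Mathematical Society 281, 389–416.

Ioffe, A.D., 1989, Approximate subdifferentials and applications 3: The metric theory, Mathematika 36, 1–38.

Ioffe, A.D., 2009, Variational analysis and mathematical economics 1: Subdifferential calculus and the second theorem of welfare economics, Advances in Mathematical Economics 12, 71–95.

Ishii, H., 1987, Perron's method for Hamilton–Jacobi equations, Duke Mathematical Journal 55, 369–384.

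Khan, M.A., 1999, The Mordukhovich normal cone and the foundations of welfare economics, Journal of Public Economic Theory 1, 309–338.

Khan, M.A. and R. Vohra, 1987, An extension of the second welfare theorem to economies with nonconvexities and public goods, Quarterly Journal of Economics 102, 223–241.

Mordukhovich, B.S., 1976, Maximum principle in the problem of time optimal response with nonsmooth constraints, Journal of Applied Mathematics and Mechanics 40, 960–969.

Mordukhovich, B.S., 2000, An abstract extremal principle with applications to welfare economics, Journal of Mathematical Analysis and Applications 251, 187–216.

Mordukhovich, B.S., 2006, Variational analysis and generalized differentiation I (Springer, Berlin).

Mordukhovich, B.S. and H.M. Phan, 2012, Tangential extremal principles for finite and infinite systems of sets I: Basic theory, Mathematical Programming 136, 3–30.

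Mordukhovich, B.S. and Y. Shao, 1996, Nonsmooth sequential analysis in Asplund spaces, Transactions of the American Mathematical Society 348, 1235–1280.

Rockafellar, R.T. and R.J.-B. Wets, 1998, Variational analysis (Springer, Berlin).

Spinat, X., 2002, A necessary and sufficient condition for approachability, Mathematics of Operations Research 27, 31–44.

Telgarsky, M., 2011, Blackwell approachability and minimax theory, arXiv:1110.1514.

Treiman, J.S., 1995, The linear nonconvex generalized gradient and Lagrange multipliers, SIAM Journal on Optimization 5, 670–680.
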